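# Positive Linear Programming with One Violation: A Simple Proof of Parallel Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efraimidis and Spirakis showed that a packing linear program with one extra equality or covering constraint is P-hard to approximate within any constant factor. This note gives a short proof that uses one family of packing constraints and the single equality $\sum_v x_v=1$. It assumes only the P-hardness of the Circuit Value Problem.

## 1 Introduction

Many approximation algorithms solve a linear relaxation of an integer program and round the result. The relaxation is an obstacle to running them in parallel, because linear programming is P-hard [2], even to approximate [8].

Positive linear programs (PLP, Figure 1) behave better. Trevisan and Xhafa [9] proved that solving them exactly is P-complete, but they have an NC approximation scheme, due to Luby and Nisan [7].

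| Packing form | Covering form |
|---|---|
| $\max\ c\cdot x$ | $\min\ c\cdot x$ |
| $Ax\le b,\ x\ge 0$ | $Ax\ge b,\ x\ge 0$ |

**Fig. 1.** The two forms of PLP. The data $A,b,c$ are non-negative.

Efraimidis and Spirakis [3] studied how far this model can be extended. They found that

- one constraint of the wrong type makes every constant-factor approximation P-hard, and
- parallel approximation can be recovered by a Lagrangian method when such constraints may be slightly violated.

The purpose of this note is a simpler proof of the first result, given in Section 2. For completeness, Section 3 writes out a precise version of the second.

**Earlier work.** The hardness proof is described in [3] as a reduction from the Circuit Value Problem in the manner of [9]. The conference paper omits the details, and I have not seen its extended version. The route through the construction of [9], which is the simplest earlier one I know, has three stages:

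1. Describe each type of gate by linear constraints, and show that they force every variable to equal the value of its gate.
2. Tie every variable to a complementary variable by an equality, and rewrite each type of constraint to remove its negative coefficients.
3. Relax all the equalities to packing constraints, and use their sum to make them tight again.

The proof below has no gate gadgets in the linear program and no complementary variables. It has one equality from the start, so there is nothing to merge. It does not force Boolean values either, since it looks only at which variables are zero. The price is a dense constraint matrix.

The ingredients are classical. Reducing Horn inference to linear programming goes back to Dobkin, Lipton and Reiss [2]. Removing negative entries by adding a constant, when the variables have a fixed sum, is the usual normalization of a matrix game. As I recall, Kyng, Wang and Zhang [5] use a similar shift to reduce linear equations to packing programs. The point here is that Horn rules can be written as *homogeneous* inequalities. Fixing the sum of the variables then costs nothing, and that normalization is itself the one extra constraint.

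## 2 Extended PLP

Following [3], an *extended PLP* (ePLP) is a PLP with some *violations* of its format. In packing form these are equalities, covering constraints and negative coefficients. To *approximate within a factor* $\rho\ge1$ is to return a number in $[\mathrm{OPT}/\rho,\ \rho\,\mathrm{OPT}]$. Hardness of this task implies hardness of finding a feasible solution within that factor.

The reduction starts from Horn derivability, a standard P-complete problem [1, 4]. The input is a finite set $V$, a target $t\in V$, and rules $B\to h$ with $B\subseteq V$ and $h\in V$. A set $C\subseteq V$ is *closed* if $B\subseteq C$ implies $h\in C$ for every rule. The question is whether $t$ belongs to the smallest closed set $D$.

This problem directly contains the Circuit Value Problem, which is P-hard under logspace reductions [6]. Take as $V$ all pairs (gate, bit). An input $g$ with value $a$ gives the rule $\emptyset\to(g,a)$. A gate $g$ fed by $i,j$ gives the rules $\{(i,a),(j,b)\}\to(g,g(a,b))$ for all bits $a,b$. The pairs (gate, its true value) form a closed set, and by induction along the circuit they lie in every closed set. So they form $D$, and one takes $t=(\text{output gate},1)$.

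**Theorem 1** (Efraimidis and Spirakis [3]). *For every constant $\rho\ge 1$, it is P-hard under logspace reductions to approximate within a factor $\rho$ a packing PLP with one extra equality constraint. The same holds with one extra covering constraint.*

*Proof.* Add to $V$ a new element $s$ that occurs in no rule, so that $s\notin D$. Let $n=|V|$, fix an integer $K\ge\rho^2$, and write $x(S)=\sum_{v\in S}x_v$. The following program can be written down in logarithmic space:

$$
\begin{aligned}
\max\quad & x(V)+Kn\,x_t\\
\text{s.t.}\quad & x_h+x(V\setminus B)\le 1 \qquad\text{for every rule } B\to h,\\
& x(V)=1,\qquad x\ge0 .
\end{aligned}
\tag{1}
$$

After subtracting the equality, the constraint of a rule reads

$$x_h\le x(B). \tag{2}$$

This has two consequences.

**(a)** *Every feasible $x$ vanishes on $D$.* If $x$ vanishes on $B$, then $x_h=0$ by (2). So the zero set of $x$ is closed, and therefore contains $D$.

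**(b)** *The uniform distribution on $V\setminus D$ is feasible.* If $h\in D$, the left side of (2) is zero. If $h\notin D$, then some element of $B$ lies outside $D$, because $D$ is closed. That element has the same weight as $h$, so (2) holds.

If $t\in D$, then (1) is feasible by (b) and has optimum $1$ by (a). If $t\notin D$, the point in (b) has $x_t\ge 1/n$, so the optimum is at least $1+K>\rho^2$. Hence an approximation within a factor $\rho$ is at most $\rho$ exactly when $t\in D$.

For the second statement, write $x(V)=1$ as the packing constraint $x(V)\le1$ together with the one covering constraint $x(V)\ge1$. ∎

The hard instances are feasible and bounded, and their optimum is at least $1$. Thus the theorem needs no convention about infeasible programs or zero optima. All constraint coefficients lie in $\{0,1,2\}$, and all right-hand sides equal $1$.

**Remark (covering form).** The theorem also holds for a covering PLP with one extra equality or packing constraint. Use the program

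$$
\begin{aligned}
\min\quad & x(V)+Kn\,x_s\\
\text{s.t.}\quad & x(V\setminus\{h\})+x(B)\ge 1 \qquad\text{for every rule } B\to h,\\
& nx_s+nx_t\ge1,\qquad x(V)=1,\qquad x\ge0 .
\end{aligned}
$$

The constraint of a rule is again (2). The point in (b) has $x_s\ge1/n$, so it is still feasible. If $t\in D$, then (a) forces $nx_s\ge1$, and the optimum is at least $1+K$. If $t\notin D$, then $D\cup\{s\}$ is closed and omits $t$. By the argument of (b), the uniform distribution on its complement satisfies (2). It has $x_s=0$ and $x_t\ge1/n$, so the optimum is $1$. The equality splits into two inequalities as before.

## 3 The Lagrangian Search Method

The second theorem of [3] says that approximating an auxiliary program PLP($Z$) gives a relaxed test of whether an ePLP attains the value $Z$. It is stated there without formulas. This section gives one precise version. The method is that of [3], and Theorem 1 does not depend on it.

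The method first arranges that all violations are equalities. After scaling, the ePLP is

$$
\max\{\,c\cdot x:\ Ax\le b,\ \ e_i\cdot x=1\ \ (1\le i\le k),\ \ x\ge0\,\},
\tag{3}
$$

with non-negative data. Given $Z>0$, take vectors of variables $u,v\ge0$, and put $T_0=c\cdot u/Z$ and $T_i=e_i\cdot(u+v)$ for $1\le i\le k$. Define PLP($Z$) to be the packing program

$$
\max\Big\{\sum_{i=0}^kT_i:\ A(u+v)\le b,\ \ T_i\le1\ \ (0\le i\le k),\ \ u,v\ge0\Big\}.
$$

**Theorem 2** (after [3]). *Let $0\le\varepsilon<1$, and let $(u,v)$ be a feasible solution of PLP($Z$) whose value $W$ is at least $1-\varepsilon/(k+1)$ times the optimum.*

1. *If $W<k+1-\varepsilon$, then (3) has no feasible point with $c\cdot x\ge Z$.*
2. *Otherwise $x=u+v$ satisfies $Ax\le b$, $\ c\cdot x\ge(1-\varepsilon)Z$, and $1-\varepsilon\le e_i\cdot x\le1$ for $1\le i\le k$.*

*Proof.* Suppose that $x$ is feasible for (3) and $c\cdot x\ge Z$. Then $u'=(Z/(c\cdot x))\,x$ and $v'=x-u'$ are feasible for PLP($Z$) and make every $T_i$ equal to $1$. Hence $W\ge k+1-\varepsilon$, which proves the first claim.

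In the second case, the numbers $1-T_i$ are non-negative and sum to at most $\varepsilon$. So each is at most $\varepsilon$, and $c\cdot x\ge c\cdot u=ZT_0$ completes the proof. ∎

Any other violating inequality has the form $(a-d)\cdot x\le\beta$ with $a,d\ge0$. Suppose an upper bound $U>0$ on $d\cdot x$ over the feasible region is known. If $\beta+U<0$, the program is infeasible. Otherwise, replace the inequality by

$$a\cdot x+w\le\beta+U,\qquad d\cdot x+w=U,$$

with a new variable $w\ge0$. This gives the form (3). The point returned by Theorem 2 then violates the original inequality by at most $\varepsilon U$.

For a packing PLP of size $N$ and $0<\delta<1$, the algorithm of [7] finds a feasible solution of value at least $1-\delta$ times the optimum. It takes time polynomial in $\log N$ and $1/\delta$ on polynomially many processors. The test in Theorem 2 is therefore in NC when $\varepsilon>0$ and $(k+1)/\varepsilon$ is polylogarithmic. Young [10] later gave a parallel algorithm for approximate feasibility with any number of packing and covering constraints.

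## 4 Applications

The proof of Theorem 1 does not use the hardness result of Trevisan and Xhafa, and in fact recovers it.

**Corollary 3** ([9]). *Solving a packing PLP exactly is P-hard.*

*Proof.* Program (1) has the form (3) with $k=1$. Apply Theorem 2 with $Z=1+K$ and $\varepsilon=0$. The optimum of PLP($Z$) is less than $2$ exactly when $t\in D$. ∎
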